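\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{thmA}{Theorem}
\renewcommand{\thethmA}{\Alph{thmA}}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\e{\epsilon}

\begin{document}

\title[Partial Maxima of Gaussian Random Vectors]{An Elementary Proof of the Strong Law for Partial Maxima of Gaussian Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Kuelbs--Zinn limit theorem for partial maxima of norms of centered Gaussian vectors in a separable Banach space, whose non-degenerate laws converge weakly to a non-degenerate limit. The tail estimate it requires is derived from the independence of $X+X'$ and $X-X'$ for independent copies $X,X'$. No concentration inequality or finite dimensional approximation is used.
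\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The maximum of the first $n$ terms of a standardized stationary Gaussian sequence is $\sqrt{2\log n}+o(1)$ when the correlations decay fast enough. Berman \cite{berman} proved this in probability, and Pickands \cite{pickands} almost surely. For norms of i.i.d.\ Gaussian vectors in a separable Banach space the corresponding result is due to Goodman \cite{goodman}. The main theorem of Kuelbs and Zinn \cite[Theorem 2.1]{KZ} treats centered Gaussian vectors whose laws converge weakly, and its upper bound allows arbitrary dependence. Our purpose is to prove that theorem, restated as Theorem \ref{main} below, by elementary means.

\medskip
{\bf Notation}: We write $Lx=\max\{\log x,1\}$, and $B$ is a real separable Banach space. A Gaussian measure is non-degenerate if it is not a point mass. For a centered Gaussian measure $\mu$ on $B$, $K$ is the unit ball of its generating Hilbert space and $\Gamma=\sup_{x\in K}\|x\|$. The same objects for $\mu_n$ are $K_n$ and $\Gamma_n$.
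\medskip

Two earlier results show where the difficulty lies. Neither is used in our proofs. The argument in \cite{KZ} rests on the following part of \cite[Theorem 1]{GK}.

\begin{thmA}[Goodman and Kuelbs]\label{A}
Let $\mu,\mu_1,\mu_2,\dots$ be non-degenerate centered Gaussian measures on $B$ with $\mu_n\to\mu$ weakly, and let $X_n$ have law $\mu_n$. Then $\Gamma_n\to\Gamma$, and the distance from $X_n$ to $\sqrt{2Ln}\,K_n$ tends to zero almost surely.
\end{thmA}

If only the norms matter, and all the laws are equal, one can use a tail estimate from \cite{talagrand} instead.

\begin{thmA}[Talagrand]\label{B}
Let $X$ have the non-degenerate centered Gaussian law $\mu$ on $B$, and let $\e>0$. Then for all sufficiently large $t$,
\[
P(\|X\|>\e+\Gamma t)\le \exp\{-t^2/2+\e t\}.
\]
\end{thmA}

It is essential here that $\e$ is arbitrary. Gaussian concentration, applied to the norm, shifts $\Gamma t$ by $\E\|X\|$, and so leaves an error $O(1)$ in the strong law where $o(1)$ is wanted. The standard proofs of Theorem \ref{B} therefore combine isoperimetry or concentration with a finite dimensional approximation of $X$; see \cite[Section 3.1]{LT} and \cite[Chapter 4]{ledoux}. The shortest route to Theorem \ref{main} that we know from the literature thus has three stages. One proves concentration with the sharp constant, for example by the covariance identity of \cite{BGH,houdre}, then removes the shift by approximation, and then makes the approximation uniform in $n$. The later work of Davydov and Paulauskas \cite{DP} on convex hulls of weakly convergent Gaussian sequences also relies on \cite{talagrand}.

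Lemma \ref{tail} replaces these three stages by one recursion. Take an independent copy $X'$ of $X$ and a functional $f$ that almost norms $X+X'$. When $X'$ is small, $f$ almost norms $X$ as well. But $f$ is independent of $X-X'$, so $f(X-X')$ is conditionally a real normal variable. This bounds $\E e^{\lambda\|X\|}$ in terms of $\E e^{\lambda\|X\|/\sqrt2}$, at the cost of dividing by $P(\|X'\|<\e)$. Only $O(\log\lambda)$ steps are needed, so the total cost is a harmless power of $\lambda$. Uniformity in $n$ then amounts to the portmanteau theorem for one open ball.

The rotation of $(X,X')$ followed by an iteration is Fernique's idea \cite{fernique}. Applying a gradient taken at one Gaussian vector to an independent rotated vector is the idea of the Maurey--Pisier proof of concentration \cite[Theorem 2.2]{pisier}. In their usual forms, neither argument gives the sharp coefficient of $t^2$. Laplace transforms were used to study sharp Gaussian tails by Lifshits \cite{lifshits} and Vitale \cite{vitale}, among others. Our contribution is the recursion (\ref{recursion}), of which we know no earlier appearance, and its use with a small ball. The limit theorems themselves are not new.

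Section \ref{sequences} contains the whole proof of the main theorem. From weak convergence theory it uses two textbook facts \cite[Theorems 2.1 and 6.7]{billingsley}. If $\mu_n\to\mu$ weakly on $B$, then $\liminf_n\mu_n(G)\ge\mu(G)$ for open $G$ (the portmanteau theorem), and there are random vectors $Z_n,Z$ with laws $\mu_n,\mu$ such that $Z_n\to Z$ almost surely (Skorokhod's representation). Section \ref{OU} gives a short derivation of the strong laws in \cite{KZ} for the Ornstein--Uhlenbeck process and for normalized Gaussian partial sums.

\section{Strong Laws for Sequences}\label{sequences}

Let $B^*$ be the dual of $B$, with norm $\|\cdot\|^*$. By separability we may fix $h_1,h_2,\dots$ in the unit ball of $B^*$ such that $\|x\|=\sup_jh_j(x)$ for all $x\in B$. For a centered Gaussian measure $\mu$ on $B$ put
\[
\sigma_\mu(f)=\Big(\int_Bf^2\,d\mu\Big)^{1/2},\qquad \sigma(\mu)=\sup_{\|f\|^*\le1}\sigma_\mu(f).
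\]
The generating Hilbert space $H_\mu$ is the completion of the space of vectors $Sf=\int_Bxf(x)\,d\mu(x)$, $f\in B^*$, under $\langle Sf,Sg\rangle_\mu=\int_Bfg\,d\mu$. It is continuously embedded in $B$, so $\Gamma<\infty$, and $f(x)=\langle Sf,x\rangle_\mu$ for $x\in H_\mu$. We need $H_\mu$ only to state the theorem in its original form.

If $X,X'$ are independent with law $\mu$, then
\begin{equation}\label{rotation}
U=\frac{X+X'}{\sqrt2}\quad\text{and}\quad V=\frac{X-X'}{\sqrt2}\quad\text{are independent with law }\mu.
\end{equation}
Indeed, $f(U)+g(V)$ is centered normal with variance $\sigma_\mu^2(f)+\sigma_\mu^2(g)$, so $(U,V)$ and $(X,X')$ have the same characteristic functional.

The first lemma collects some standard facts.

\begin{lem}\label{basic}
Let $\mu$ be a centered Gaussian measure on $B$.
\begin{enumerate}
\item[(i)] $\sup_{x\in K}f(x)=\sigma_\mu(f)$ for all $f\in B^*$, and $\Gamma=\sigma(\mu)$. If $\mu$ is non-degenerate, then $\Gamma>0$.
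\item[(ii)] $\mu(\|x\|<\e)>0$ for every $\e>0$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\sup_{x\in K}\langle Sf,x\rangle_\mu=\|Sf\|_\mu=\sigma_\mu(f)$, and the supremum over $\|f\|^*\le1$ gives $\Gamma=\sigma(\mu)$. If $\sigma(\mu)=0$, then every $h_j$ vanishes $\mu$-almost everywhere, so $\mu=\delta_0$.

By separability some ball $D$ of radius $\e/2$ has positive measure. If $X,X'\in D$, then $\|V\|<\e$. Hence $\mu(\|x\|<\e)\ge\mu(D)^2$ by (\ref{rotation}).
\end{proof}

The next lemma is the main step.

\begin{lem}\label{tail}
Let $X$ have a centered Gaussian law $\mu$ on $B$ with $\sigma(\mu)\le1$. Suppose that $P(\|X\|<\e)\ge p>0$, and put $a=2\log_2(1/p)$. Then for all $t\ge1$,
\begin{equation}\label{tailbound}
P(\|X\|>t)\le2(2t)^a\exp\{-t^2/2+11\e t\}.
\end{equation}
\end{lem}

\begin{proof}
Take $X',U,V$ as in (\ref{rotation}), and let $f$ be the first $h_j$ for which $h_j(X+X')\ge\|X+X'\|-\e$. The index $j$ is a measurable function of $U$. Hence, given $U$, the variable $f(V)$ is centered normal with variance at most one, and
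\begin{equation}\label{conditional}
\E[e^{sf(V)}\mid U]\le e^{s^2/2},\qquad s\in\mathbb R.
\end{equation}
On the event $A=\{\|X'\|<\e\}$,
\[
\|X\|\le\|X+X'\|+\e\le f(X+X')+2\e\le f(X)+3\e.
\]
Since $X=(U+V)/\sqrt2=X'+\sqrt2\,V$, it follows that on $A$
\begin{equation}\label{pointwise}
\|X\|\le\frac{\|U\|+f(V)}{\sqrt2}+3\e\qquad\text{and}\qquad\|X\|\le\sqrt2f(V)+4\e.
\end{equation}

Let $\phi(\lambda)=\E e^{\lambda\|X\|}$ for $\lambda\ge0$. As $A$ is independent of $X$, we have $p\,\phi(\lambda)\le\E[e^{\lambda\|X\|}1_A]$. Insert either bound from (\ref{pointwise}), discard $1_A$, and apply (\ref{conditional}). This gives
\begin{equation}\label{recursion}
p\,\phi(\lambda)\le e^{\lambda^2/4+3\e\lambda}\,\phi(\lambda/\sqrt2)\qquad\text{and}\qquad p\,\phi(\lambda)\le e^{\lambda^2+4\e\lambda}.
\end{equation}
In particular $\phi$ is finite. Put $\psi(\lambda)=\phi(\lambda)e^{-\lambda^2/2-11\e\lambda}$. Because $3+11/\sqrt2\le11$, (\ref{recursion}) implies
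\[
p\,\psi(\lambda)\le\psi(\lambda/\sqrt2)\quad(\lambda\ge0),\qquad p\,\psi(\lambda)\le e^{1/2}\le2\quad(0\le\lambda\le1).
\]
Starting from $\lambda=t$, use the first inequality $m=\lceil2\log_2t\rceil$ times and then the second once. We obtain $\psi(t)\le2p^{-m-1}\le2(2t)^a$. Markov's inequality finishes the proof:
\[
P(\|X\|>t)\le e^{-t^2}\phi(t)=\psi(t)\,e^{-t^2/2+11\e t}.\qedhere
\]
\end{proof}

\begin{rem}
Theorem \ref{B} follows by applying Lemma \ref{tail} to $X/\Gamma$ with $\e/12$ in place of $\e$. A suitable $p$ exists by Lemma \ref{basic}(ii).
\end{rem}

We now state the theorem of Kuelbs and Zinn.

\begin{thm}\label{main}
Let $\mu,\mu_1,\mu_2,\dots$ be non-degenerate centered Gaussian measures on $B$ with $\mu_n\to\mu$ weakly. Let $X_1,X_2,\dots$ be random vectors on one probability space, with laws $\mu_1,\mu_2,\dots$ and any joint distribution. Put
\[
\tilde M_n=\max_{k\le n}\frac{\|X_k\|}{\Gamma_k},\qquad M_n=\max_{k\le n}\frac{\|X_k\|}{\Gamma}.
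\]
{\rm(a)} We have $\Gamma_n\to\Gamma>0$, and almost surely
\begin{equation}\label{upper1}
\limsup_{n\to\infty}\,[\tilde M_n-\sqrt{2Ln}]\le0.
\end{equation}
{\rm(b)} If
\begin{equation}\label{rate}
\Gamma_k/\Gamma-1=o(1/\sqrt{Lk}),
\end{equation}
then almost surely
\begin{equation}\label{upper2}
\limsup_{n\to\infty}\,[M_n-\sqrt{2Ln}]\le0.
\end{equation}
{\rm(c)} Let $f_n\in B^*$ and $x_n\in K_n$ satisfy $\|f_n\|^*=1$ and $f_n(x_n)=\Gamma_n$. Then $\int_Bf_n^2\,d\mu_n=\Gamma_n^2$. Suppose further that almost surely
\begin{equation}\label{hyp}
\liminf_{n\to\infty}\Big[\max_{k\le n}\frac{f_k(X_k)}{\Gamma_k}-\sqrt{2Ln}\Big]\ge0.
\end{equation}
Then almost surely
\begin{equation}\label{lower1}
\liminf_{n\to\infty}\,[\tilde M_n-\sqrt{2Ln}]\ge0,
\end{equation}
and, if (\ref{rate}) also holds, almost surely
\begin{equation}\label{lower2}
\liminf_{n\to\infty}\,[M_n-\sqrt{2Ln}]\ge0.
\end{equation}
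\end{thm}

Goodman's law of large numbers \cite{goodman} is the identically distributed case of the following corollary.

\begin{cor}\label{independent}
If the vectors $X_n$ in Theorem \ref{main} are independent, then $\tilde M_n-\sqrt{2Ln}\to0$ almost surely.
\end{cor}

\begin{proof}[Proof of Theorem \ref{main}]
Write $s_k=\sqrt{2Lk}$, $\xi_k=\|X_k\|/\Gamma_k$ and $\eta_k=\|X_k\|/\Gamma$. The denominators are positive by Lemma \ref{basic}(i).

We pass from terms to maxima by the following observation. If at least one of the real sequences $\{u_k\},\{v_k\}$ is unbounded above, then
\begin{equation}\label{maxima}
\limsup_{k\to\infty}\,[u_k-v_k]\le0\quad\text{implies}\quad\limsup_{n\to\infty}\Big[\max_{k\le n}u_k-\max_{k\le n}v_k\Big]\le0.
\end{equation}
Indeed, for each $\delta>0$ there is a constant $C$ such that $\max_{k\le n}u_k\le\max\{C,\delta+\max_{k\le n}v_k\}$ for all $n$. If either sequence is unbounded above, $C$ can be omitted for large $n$.

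\smallskip
(a) Take $Z_n\to Z$ almost surely, with laws $\mu_n$ and $\mu$. For $\|f\|^*\le1$,
\[
\big|e^{-\sigma_{\mu_n}^2(f)/2}-e^{-\sigma_\mu^2(f)/2}\big|=|\E\cos f(Z_n)-\E\cos f(Z)|\le\E\min\{2,\|Z_n-Z\|\}.
\]
The right side tends to zero and does not depend on $f$. Taking the infimum of each exponential over $f$ and using Lemma \ref{basic}(i), we get $e^{-\Gamma_n^2/2}\to e^{-\Gamma^2/2}$. Thus $\Gamma_n\to\Gamma$.

Fix $\e>0$. Eventually $\Gamma_n\ge\Gamma/2$, so by the portmanteau theorem and Lemma \ref{basic}(ii),
\[
\liminf_{n\to\infty}P(\xi_n<\e)\ge\mu(\|x\|<\e\Gamma/2)>0.
\]
Hence Lemma \ref{tail} applies to $X_n/\Gamma_n$ with the same $p$ for all large $n$. With $t=s_n+12\e$ it gives
\[
P(\xi_n>s_n+12\e)\le2(2s_n+24\e)^a\,e^{-Ln-\e s_n+60\e^2}=O\Big(\frac1{n(Ln)^2}\Big),
\]
since $e^{-\e s_n}$ decays faster than any power of $s_n$. These probabilities are summable. By the Borel--Cantelli lemma, with $\e=1,\frac12,\frac13,\dots$,
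\begin{equation}\label{terms}
\limsup_{n\to\infty}\,[\xi_n-s_n]\le0\quad\text{almost surely}.
\end{equation}
Now (\ref{maxima}) with $u_k=\xi_k$ and $v_k=s_k$ gives (\ref{upper1}).

\smallskip
(b) By (\ref{terms}), $\xi_k=O(\sqrt{Lk})$ almost surely. So (\ref{rate}) implies
\begin{equation}\label{close}
\eta_k-\xi_k=\xi_k(\Gamma_k/\Gamma-1)\to0\quad\text{almost surely}.
\end{equation}
Thus (\ref{terms}) holds for $\eta_n$ too, and (\ref{maxima}) gives (\ref{upper2}).

\smallskip
(c) By Lemma \ref{basic}(i), $\Gamma_n=f_n(x_n)\le\sigma_{\mu_n}(f_n)\le\Gamma_n$, which identifies the variance. Since $f_k(X_k)\le\|X_k\|$, (\ref{hyp}) implies (\ref{lower1}). In particular $\{\xi_k\}$ is almost surely unbounded. Under (\ref{rate}), we can then use (\ref{close}) to apply (\ref{maxima}) with $u_k=\xi_k$ and $v_k=\eta_k$. This gives $\limsup_n[\tilde M_n-M_n]\le0$ almost surely, so (\ref{lower2}) follows from (\ref{lower1}).
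\end{proof}

\begin{proof}[Proof of Corollary \ref{independent}]
Only the lower bound remains, and the usual real-valued argument applies. Let $g$ be standard normal. Since $\|X_k\|\ge f(X_k)$ whenever $\|f\|^*\le1$, Lemma \ref{basic}(i) gives $P(\xi_k>t)\ge P(g>t)$ for $t>0$. For fixed $\e>0$ there is $c>0$ such that, for large $n$,
\[
nP(g>s_n-\e)\ge nP(s_n-\e<g<s_n-\e/2)\ge c\,e^{\e s_n/2}\ge2Ln.
\]
By independence, $P(\tilde M_n\le s_n-\e)\le\exp\{-nP(g>s_n-\e)\}\le n^{-2}$ for large $n$, and the Borel--Cantelli lemma applies.
\end{proof}

\section{An Application to Banach-valued Ornstein--Uhlenbeck Processes}\label{OU}

Let $\gamma$ be a non-degenerate centered Gaussian measure on a real separable Banach space $E$ with norm $q$. Let $W$ be a sample continuous $\gamma$-Brownian motion \cite{gross}. This means that $W(0)=0$, the increments are independent, and $(W(t)-W(s))/\sqrt{t-s}$ has law $\gamma$ for $s<t$. The associated Ornstein--Uhlenbeck process is
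\[
Y(t)=e^{-t/2}W(e^t),\qquad t\ge0.
\]
Let $\mu$ be the law of $\{Y(t):0\le t\le1\}$ on the space $B=C_E[0,1]$ of continuous $E$-valued functions, with norm $\|x\|=\sup_tq(x(t))$.

The two limits below are Theorem 4.1(c) and Corollary 4.1 of \cite{KZ}. We obtain the upper bounds as is done there, by cutting the path into unit blocks. For the lower bounds, \cite{KZ} uses the Bochner--Taylor representation of $B^*$, the Banach--Mazur theorem and a theorem of Pickands. We use instead the increments of $W$ along a sparse sequence of times, a device familiar from the law of the iterated logarithm.

\begin{thm}\label{OUthm}
With $\gamma$, $W$ and $Y$ as above, $\mu$ is a centered Gaussian measure with $\Gamma=\sigma(\gamma)>0$. Almost surely,
\begin{equation}\label{OUlimit}
\lim_{T\to\infty}\Big[\sup_{0\le t\le T}\frac{q(Y(t))}{\Gamma}-\sqrt{2LT}\Big]=0
\end{equation}
and
\begin{equation}\label{sumlimit}
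\lim_{n\to\infty}\Big[\max_{1\le k\le n}\frac{q(W(k))}{\Gamma\sqrt k}-\sqrt{2LLn}\Big]=0.
\end{equation}
\end{thm}

\begin{proof}
Put $X_k(t)=Y(k-1+t)$ for $0\le t\le1$. Since $c^{-1/2}W(c\,\cdot)$ is again a $\gamma$-Brownian motion for $c>0$, every $X_k$ has law $\mu$. A polygonal interpolation of $X_1$ is a continuous linear image of finitely many independent Gaussian increments of $W$, and these interpolations converge to $X_1$ in $B$ as the mesh tends to zero. So for $F\in B^*$, $F(X_1)$ is a limit of centered normal variables, and $\mu$ is centered Gaussian.

The norm of $B$ is the supremum of the functionals $x\mapsto f(x(t))$, where $0\le t\le1$ and $f$ is in the unit ball of $E^*$. Each $Y(t)$ has law $\gamma$, so Lemma \ref{basic}(i) gives
\[
\Gamma=\sup_{f,t}\,\sup_{x\in K}f(x(t))=\sup_{f,t}\big(\E f^2(Y(t))\big)^{1/2}=\sigma(\gamma)>0.
\]
Rescaling $q$, we may assume $\Gamma=1$.

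Write $R(T)=\sup_{0\le t\le T}q(Y(t))$ and $D_n=\max_{1\le k\le n}q(W(k))/\sqrt k$. Since $W(k)/\sqrt k=Y(\log k)$, for $T>0$ we have
\[
D_{\lfloor e^T\rfloor}\le R(T)\le\max_{k\le\lceil T\rceil}\|X_k\|.
\]
Both $\sqrt{2LL\lfloor e^T\rfloor}$ and $\sqrt{2L\lceil T\rceil}$ equal $\sqrt{2LT}+o(1)$. Hence Theorem \ref{main}(a) gives the upper bounds in (\ref{OUlimit}) and (\ref{sumlimit}), and it suffices to prove the lower bound in (\ref{sumlimit}).

For $j\ge1$ let
\[
A_j=\frac{W(j!)}{\sqrt{j!}},\qquad G_j=\frac{W((j+1)!)-W(j!)}{\sqrt{j\cdot j!}}.
\]
All these vectors have law $\gamma$, the $G_j$ are independent, and
\[
A_{j+1}=\frac{A_j+\sqrt j\,G_j}{\sqrt{j+1}}.
\]
By Theorem \ref{main}(a), $q(A_j)$ and $q(G_j)$ are almost surely $O(\sqrt{Lj})$. Therefore $q(A_{j+1}-G_j)\to0$ almost surely. Corollary \ref{independent} for $\{G_j\}$, together with (\ref{maxima}) for $u_j=q(G_j)$ and $v_j=q(A_{j+1})$, now gives
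\[
\liminf_{m\to\infty}\Big[\max_{j\le m}q(A_{j+1})-\sqrt{2Lm}\Big]\ge0\quad\text{almost surely}.
\]
If $(m+1)!\le n<(m+2)!$, then $D_n\ge\max_{j\le m}q(A_{j+1})$. Also $LLn\le Lm+O(LLm)$, so that $\sqrt{2LLn}\le\sqrt{2Lm}+o(1)$. The lower bound in (\ref{sumlimit}) follows.
\end{proof}

\end{document}
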